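# OPTIMAL CONVERGENCE RATES FOR PERFORMATIVE MEAN FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how fast a performatively stable mean-field equilibrium can be learned. For an $\alpha$-strongly monotone game with $\varepsilon$-sensitive data, repeated play is known to converge at rate $\rho^T$ when $\rho=\varepsilon/\alpha<1$. General fixed-point acceleration reduces the residual to order $\rho^T/\tau$, where $\tau=\min\{T,1/(1-\rho)\}$, and this is optimal in an arbitrary Hilbert space. We show that mean field games are polynomially easier, provided mixtures of distributions can be deployed. For every $\rho\le1$, the optimal deterministic residual after $T$ deployments is $\Theta(\rho^T\tau^{-1-\beta})$. Here $\beta=s/d$ for full-dimensional type distributions, where $s$ is the Sobolev order and $d$ is the dimension of the type-decision space. For $\rho<1$ we also find the optimal distance to the equilibrium, and we extend the upper bound to finite samples. Beyond the threshold, residual $\delta$ is attainable with polynomially many deployments exactly when $\rho-1=O(\delta\log^\beta(1/\delta))$.

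## 1 INTRODUCTION

This paper studies large populations whose collective decisions change the data on which those decisions are based. A platform that steers drivers or merchants learns about this effect only by deploying a distribution of decisions and observing the outcome. Each deployment disturbs the market, so the platform wants to reach stability with few of them.

The paper *Performative Mean Field Games* (Anonymous, 2026), cited below as PMFG, introduced a model for this situation. Its main theorem states that repeatedly deploying the latest equilibrium converges in the Sobolev norm $H^{-s}$, at rate $\rho^T$, when $\rho=\varepsilon/\alpha<1$. The guarantee deteriorates as $\rho$ approaches one. For $\rho\ge1$, PMFG adds a congestion penalty and finds a stable equilibrium of the modified game.

**Example.** *(Spatial Congestion) A driver with home location $\theta$ chooses a waiting place $x$ and incurs the loss*
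$$\alpha\int K\big((\theta,x),(\theta',x')\big)\,m(d\theta',dx')-Z_\theta(x).$$
*Here $K$ is the reproducing kernel of $H^s$, $m$ is the distribution of drivers, and the fare curve $Z_\theta$ responds to the deployed distribution in an unknown way. The game is $\alpha$-strongly monotone. When fares respond almost as strongly as congestion does, $\rho$ is close to one.*

The contraction argument treats distributions as arbitrary points of a Hilbert space. In fact they form a small set, with metric entropy of order $r^{-1/\beta}$ at scale $r$. We show that this exponent governs the problem below, at and above the threshold. In the table, $D$ is the diameter of the feasible set.

| Quantity | PMFG | General Hilbert-space bound | This paper |
|---|---|---|---|
| Residual after $T$ deployments, $\rho\le1$ | $O(\rho^T)$ | $O(\rho^T\tau^{-1})$ | $\Theta(\rho^T\tau^{-1-\beta})$ |
| Deployments to reach a fixed small distance, $\rho\uparrow1$ | $O((1-\rho)^{-1})$ | $O((1-\rho)^{-1})$ | $\Theta((1-\rho)^{-1/(1+2\beta)})$ |
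| Range of $\rho-1>0$ solved in $\mathrm{poly}(1/\delta)$ deployments | none | up to $\delta/D$ | up to $\Theta(\delta\log^\beta(1/\delta))$ |

### 1.1 Contributions

1. **Optimal Convergence Rates:** Theorems 1 and 2 give upper and lower bounds for the residual and for the distance to equilibrium. They match up to constants, uniformly in $T$ and $\rho$. Theorem 3 keeps the faster convergence under sampling error.
2. **Behavior Beyond the Threshold:** Theorem 4 determines the logarithm of the deployment complexity up to constants for bounded $\rho\ge1$. The target is always stability in the original game.
3. **Algorithm Design:** Section 4 gives a cutting-plane method whose cost depends on metric entropy and not on dimension. It supplies the anchor for an accelerated form of repeated play.

### 1.2 Related Work

**Performative Prediction.** The contraction condition originates with Perdomo et al. (2020) and was extended to games by Narang et al. (2023). Anagnostides et al. (2026) prove hardness at $\rho=1+O(\delta)$ in finite dimension. Farina & Perdomo (2026) use cutting planes to find a stable mixture of $p$-dimensional models in $\widetilde O(p\log(1/\delta))$ deployments, and average it into one stable model when $\rho\le1$. We follow this pattern of cutting and then averaging, but our feasible set is infinite-dimensional.

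**Mean Field Games.** Monotonicity goes back to Lasry & Lions (2007). Bayraktar et al. (2026) apply mirror-prox to static mean field games, viewed as variational inequalities over measures. Our model and Lemma 1 come from PMFG.

**Fixed-Point Computation.** The iteration of Halpern (1967) has residual $O(1/T)$ for nonexpansive maps (Lieder, 2021). Park & Ryu (2022) obtain the exact optimal Hilbert-space bound for every $\rho\le1$, which has order $\rho^T/\tau$. Diakonikolas (2025) handles expansion up to $1+\delta/D$. Exponential lower bounds for expansive maps originate with Hirsch et al. (1989).

**Optimization over Small Sets.** Bullins et al. (2026) show that small feasible sets speed up Lipschitz convex minimization, with rates up to $\widetilde O(1/T)$ on $\ell_1$ and Sobolev balls. Loginov et al. (2026) use Steiner points to reach exponent two for monotone variational inequalities on the $\ell_1$ ball. These are the closest antecedents of our cutting phase, whose certificate has exponent $1+2\beta>2$ and no logarithmic loss.

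## 2 PROBLEM STATEMENT

### 2.1 Performative Mean Field Game

Let $\Theta\subset\mathbb R^{d_\Theta}$ and $\mathcal X\subset\mathbb R^{d_\mathcal X}$ be closures of bounded Lipschitz domains. Put $\Omega=\Theta\times\mathcal X$ and $d=d_\Theta+d_\mathcal X$, and fix $s>d/2$. Write $\mathcal P_\mu$ for the probability measures on $\Omega$ with type marginal $\mu$.

We equip $H^s(\Omega)$ with any Hilbert norm equivalent to the restriction norm from $H^s(\mathbb R^d)$. Its dual $\mathbb H=H^{-s}(\Omega)$ has norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The embedding $H^s(\Omega)\subset C(\Omega)$ is compact, so weak convergence of probability measures implies convergence in $\mathbb H$. Hence $\mathcal P_\mu$ is a compact convex subset of $\mathbb H$.

Deploying $\bar m$ induces data distributions $\mathcal D_\theta(\bar m)$ and the cost
$$\mathcal L(\bar m,m)(\theta,x)=\mathbb E_{Z\sim\mathcal D_\theta(\bar m)}\,\ell(x,Z,\theta,m),\qquad \mathcal L(\bar m,m)\in H^s(\Omega).$$
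A distribution $g\in\mathcal P_\mu$ is an *equilibrium induced by $\bar m$* if, under $g$, almost every player minimizes $\mathcal L(\bar m,g)(\theta,\cdot)$. Equivalently, $g$ minimizes $m\mapsto\int\mathcal L(\bar m,g)\,dm$ over $\mathcal P_\mu$.

**Assumption 1** (Sensitivity and Monotonicity). *There are nonempty sets $\mathcal M\subset\mathcal K\subset\mathcal P_\mu$, with $\mathcal K$ closed and convex, such that each $\bar m\in\mathcal K$ induces an equilibrium and all these equilibria lie in $\mathcal M$. For constants $\alpha,\varepsilon>0$, all $\bar m,\bar m'\in\mathcal K$ and all $m,m'\in\mathcal M$,*
$$\|\mathcal L(\bar m,m)-\mathcal L(\bar m',m)\|_{H^s}\le\varepsilon\|\bar m-\bar m'\|,$$
$$\int\big(\mathcal L(\bar m,m)-\mathcal L(\bar m,m')\big)\,d(m-m')\ge\alpha\|m-m'\|^2.$$

These are the two inequalities of PMFG, which imposes them on a set containing the initial distribution and the later equilibria. Our one addition is that the deployed distribution ranges over a convex set. This is automatic if that set is taken to contain every possible initial distribution. The set $\mathcal M$ need not be convex and may consist of pure strategy profiles.

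### 2.2 Deployment Algorithms

By Lemma 1 (Appendix B), each $\bar m\in\mathcal K$ induces a unique equilibrium $G(\bar m)$, and $G:\mathcal K\to\mathcal K$ is Lipschitz with constant $\rho=\varepsilon/\alpha$.

**Definition 1** (Deployment Algorithm). *An algorithm with budget $T\ge1$ knows $\ell,\mu,\mathcal K,\alpha,\varepsilon$, but not the distribution maps. It adaptively deploys $T$ elements of $\mathcal K$, observes the data distributions each one induces, and outputs $\hat m_T\in\mathcal K$.*

The repeated game of PMFG is the algorithm $m^{(t+1)}=G(m^{(t)})$.

### 2.3 Performatively Stable Mean-Field Equilibrium

**Definition 2** (Stability and Residual). *A distribution $m^{PS}\in\mathcal K$ is performatively stable if $G(m^{PS})=m^{PS}$. The residual of $m\in\mathcal K$ is $\|G(m)-m\|$.*

A stable equilibrium exists for every $\rho$ by Schauder's theorem, and it is unique when $\rho<1$. Theorem 1 of PMFG bounds the residual, and its Theorem 2 concerns the distance to $m^{PS}$.

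## 3 THEORETICAL GUARANTEES

### 3.1 The Entropy Exponent

**Definition 3** (Type Dimension). *The distribution $\mu$ has dimension at most $q$ if its support can be covered by $O(h^{-q})$ balls of radius $h$ as $h\to0$. It has dimension exactly $q$ if, in addition, for some $c>0$ and all small $h$ there are at least $ch^{-q}$ points $\theta_i$, pairwise more than $4h$ apart, with $\mu(B(\theta_i,h))\ge ch^q$. We set*
$$k=q+d_\mathcal X,\qquad \beta=\frac12+\frac{s-d/2}{k}>\frac12 .$$

Every $\mu$ has dimension at most $d_\Theta$, which gives $\beta=s/d$. This dimension is exact if $\mu$ has a density bounded below on some ball. A finitely supported $\mu$ has dimension exactly $0$. The spaces and type distributions in the trading, recommendation and ride share experiments of PMFG give $\beta=3/2$, $3/2$ and $4/3$.

We use three conventions.

- Upper bounds hold under Assumption 1 whenever $\mu$ has dimension at most $q$.
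- Lower bounds require dimension exactly $q$. Their games satisfy Assumption 1 with $\mathcal K=\mathcal M=\mathcal P_\mu$ and have the form of the Example.
- Constants $c,C>0$ depend only on $\Omega$, the Sobolev norm, $\mu$ and $q$, and may change between lines.

### 3.2 Optimal Convergence to a Performatively Stable Mean-Field Equilibrium

Let $\tau=\min\{T,1/(1-\rho)\}$, with $\tau=T$ when $\rho=1$.

**Theorem 1.** *Let $0<\rho\le1$ and $T\ge1$.*

*(a) Algorithm 1 satisfies*
$$\|G(\hat m_T)-\hat m_T\|\le C\rho^T\tau^{-1-\beta}.$$

*(b) Every deterministic algorithm has residual at least $c\rho^T\tau^{-1-\beta}$ on some game.*

**Theorem 2.** *Let $0<\rho<1$ and $T\ge1$, and put*
$$\Delta_T=\min\left\{1,\ \frac{\rho^T\,\tau^{-1/2-\beta}}{\sqrt{1-\rho}}\right\}.$$

*(a) Algorithm 1 satisfies $\|\hat m_T-m^{PS}\|\le C\Delta_T$.*

*(b) Every deterministic algorithm has $\|\hat m_T-m^{PS}\|\ge c\Delta_T$ on some game.*

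For $T\ge1/(1-\rho)$ we have $\Delta_T=(1-\rho)^\beta\rho^T$. Thus the geometric factor in PMFG is optimal, while its prefactor can be reduced by $(1-\rho)^\beta$. For $\beta=3/2$, a fixed accuracy takes order $(1-\rho)^{-1/4}$ deployments instead of $(1-\rho)^{-1}$. For the same $\beta$ and $\alpha=\varepsilon$, the residual decays as $T^{-5/2}$.

### 3.3 Finite Sample Analysis

Suppose that, after deploying $\bar m$, the algorithm replaces $G(\bar m)$ by an equilibrium $\hat g$ for an empirical cost $\widehat{\mathcal L}(\bar m,\cdot)$. We use the error model of PMFG and write $\sigma$ for its $\sigma_n$.

**Assumption 2** (Sampling Error). *With probability at least $1-p$, every deployment satisfies $\hat g\in\mathcal M$ and $\|\widehat{\mathcal L}(\bar m,\hat g)-\mathcal L(\bar m,\hat g)\|_{H^s}\le\sigma$.*

**Theorem 3.** *If $\rho<1$ and Assumption 2 holds, then with probability at least $1-p$, Algorithm 1 satisfies*
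$$\|\hat m_T-m^{PS}\|\le\frac{\sigma}{\alpha-\varepsilon}+C\Delta_T .$$

The first term equals the limiting error bound in Theorem 3 of PMFG, including its constant.

### 3.4 Beyond the Threshold

Let $T^*(\rho,\delta)$ be the least budget with which a deterministic algorithm guarantees residual at most $\delta$ on all games satisfying Assumption 1.

**Theorem 4.** *Fix $\bar\rho>1$, on which the constants may also depend. For $1\le\rho\le\bar\rho$ and $0<\delta\le1$, put $u=((\rho-1)/\delta)^{1/\beta}$. Then*
$$c\left(\delta^{-1/(1+\beta)}+e^{cu}\right)\le T^*(\rho,\delta)\le C\,\delta^{-1/(1+\beta)}\,e^{Cu}.$$

In particular, as $\delta\to0$:

- If $\rho-1=O(\delta)$, then $T^*=\Theta(\delta^{-1/(1+\beta)})$.
- $T^*$ is polynomial in $1/\delta$ if and only if $\rho-1=O(\delta\log^\beta(1/\delta))$.
- For fixed $\rho>1$, $\log T^*=\Theta(\delta^{-1/\beta})$.

The proofs of Theorems 1–4 are in Appendices C–F.

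## 4 ALGORITHM

Algorithm 1 first runs a center-of-gravity method. Since $\mathcal K$ has no useful volume, the method uses a log-concave density that is flat on an approximation of $\mathcal K$ and has Gaussian tails of width $\omega=n^{-\beta-1/2}$.

After $O(n)$ deployments, a minimax step yields an accuracy certificate of size $3\omega^2$, in the sense of Nemirovski et al. (2010). Halpern iteration, anchored at the certified point, turns this into a residual of order $\omega/\sqrt n$. Repeated play uses the remaining budget.

---

**Algorithm 1** Cut, Anchor and Repeat

**Input:** $\mathcal K$, $\beta$, $\rho\in(0,1]$, budget $T$, and the integer constant $B$ of Lemma 4.

1. Set $n=\lfloor\tau/(B+1)\rfloor$. If $n=0$, choose any $w_0\in\mathcal K$ and go to step 6.
2. Set $\omega=n^{-\beta-1/2}$. Let $P\subset\mathcal K$ be the convex hull of a finite $\omega$-net of $\mathcal K$, and let $S_0=E=\operatorname{span}P$. Let $\pi$ be the probability measure on $E$ with density proportional to $\exp(-\operatorname{dist}(z,P)^2/2\omega^2)$.
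3. For $t=1,\dots,Bn$:
   - Let $\zeta_t$ be the centroid of $\pi$ conditioned on $S_{t-1}$.
   - Deploy the projection $m_t$ of $\zeta_t$ onto $\mathcal K$, and obtain $g_t=G(m_t)$.
   - Set $a_t=(m_t-g_t)/2$, $\ y_t=(m_t+g_t)/2$ and $u_t=\zeta_t-y_t$.
   - Set $S_t=\{z\in S_{t-1}:\langle u_t,z-\zeta_t\rangle\le0\}$.
4. Choose a probability vector $\lambda$ minimizing $\max_{z\in\mathcal K}\sum_t\lambda_t\langle a_t,y_t-z\rangle$. Set $w_0=\sum_t\lambda_ty_t$.
5. For $j=1,\dots,n$, set $w_j=\big(w_0+jG(w_{j-1})\big)/(j+1)$.
6. For $j=n+1,\dots,T-Bn$, set $w_j=G(w_{j-1})$.

**Output:** $\hat m_T=w_{T-Bn}$.

---

The algorithm makes exactly $T$ deployments, all in $\mathcal K$.

## 5 CONCLUSION

We determined the optimal deterministic convergence rates for performative mean field games with $\varepsilon\le\alpha$. We also located the transition from polynomial to superpolynomial deployment complexity for $\varepsilon>\alpha$. Both are governed by the entropy exponent $\beta$.

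The results have three limitations. They require that mixtures can be deployed. They count deployments and do not bound the arithmetic cost of centroids and projections. Finally, the lower bounds in Theorems 1 and 2 cover deterministic algorithms only, although the exponential lower bound in Theorem 4 also covers randomized ones.

## A Auxiliary Definitions and Theorems

Let $N(S,r)$ be the least number of sets of diameter at most $r$ that cover $S$. Let $Z$ denote a standard Gaussian vector in a finite-dimensional Euclidean space $E$.

**Theorem 5** (Grünbaum's Inequality; Lovász & Vempala, 2007). *For a log-concave probability density on $E$, every closed half-space containing the centroid has mass at least $1/e$.*

**Theorem 6** (Šidák, 1967). *For finitely many $v_t\in E$ and $r_t\ge0$,*
$$\Pr(|\langle v_t,Z\rangle|\le r_t\text{ for all }t)\ge\prod_t\Pr(|\langle v_t,Z\rangle|\le r_t).$$

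**Theorem 7** (Gaussian Concentration and Dudley's Bound; Boucheron et al., 2013). *If $f$ is $L$-Lipschitz, then $\log\mathbb Ee^{f(Z)}\le\mathbb Ef(Z)+L^2/2$. If $S\subset E$ has diameter at most $r$ and $z_0\in S$, then, with a universal constant $C$,*
$$\mathbb E\sup_{z\in S}\langle Z,z-z_0\rangle\le C\int_0^r\sqrt{\log N(S,v)}\,dv.$$

**Theorem 8** (Wavelets; Meyer, 1992). *There is an orthonormal basis $(\psi_{j,i})_{j\ge0,i}$ of $L^2(\mathbb R^d)$ with the following properties. Each ball of radius $2^{-j}$ meets the supports of boundedly many level-$j$ functions, and $|\psi_{j,i}|\le C2^{jd/2}$. For $f\in H^s(\mathbb R^d)$, the expansion of $f$ converges in $H^s$, and $\sum_{j,i}2^{2js}(\int f\psi_{j,i})^2\le C\|f\|_{H^s}^2$.*

**Theorem 9** (Kirszbraun, 1934). *A Lipschitz map from a subset of a Hilbert space into that space extends to the whole space with the same Lipschitz constant.*

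**Theorem 10** (Schauder's Theorem and the Minimax Theorem). *A continuous self-map of a nonempty compact convex subset of a normed space has a fixed point. A continuous function on a product of two such sets, affine in each variable, satisfies $\min\max=\max\min$.*

## B Lemmas 1 and 2 and Their Proofs

The first lemma restates the perturbation argument of PMFG.

**Lemma 1.** *Under Assumption 1, $G$ is single-valued and $\rho$-Lipschitz. On the event of Assumption 2, $\|\hat g-G(\bar m)\|\le\sigma/\alpha$.*

*Proof.* Let $g$ be an equilibrium induced by $\bar m\in\mathcal K$. Suppose that $g'\in\mathcal M$ minimizes $m\mapsto\int f\,dm$ over $\mathcal P_\mu$, where $f\in H^s$. Strong monotonicity and the two optimality conditions give
$$\alpha\|g'-g\|^2\le\int\big(\mathcal L(\bar m,g')-\mathcal L(\bar m,g)\big)d(g'-g)\le\int\big(\mathcal L(\bar m,g')-f\big)d(g'-g).$$
Hence $\alpha\|g'-g\|\le\|\mathcal L(\bar m,g')-f\|_{H^s}$.

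Taking $g'$ to be an equilibrium induced by $\bar m'$ and $f=\mathcal L(\bar m',g')$ gives the Lipschitz bound. The case $\bar m'=\bar m$ gives uniqueness. Taking $g'=\hat g$ and $f=\widehat{\mathcal L}(\bar m,\hat g)$ gives the last claim. ∎

The next estimate is of the classical type of Birman & Solomyak (1967). We prove it to cover every type dimension.

**Lemma 2.** *For all $r>0$, $\log N(\mathcal P_\mu,r)\le Cr^{-1/\beta}$.*

*Proof.* Put $s_0=s-d/2$. At most $N_j=C2^{jk}$ wavelets of level $j$ meet $\operatorname{supp}\mu\times\mathcal X$. For $m\in\mathcal P_\mu$, let $b_j(m)$ list the numbers $c\,2^{-jd/2}\int\psi_{j,i}\,dm$ for these wavelets, with $c$ small enough that always $\|b_j(m)\|_1\le1$. Theorem 8 and duality give
$$\|m-m'\|^2\le C\sum_{j\ge0}2^{-2s_0j}\|b_j(m)-b_j(m')\|_2^2 .$$

Fix an integer $J\ge0$, and put $n=2^{Jk}$ and $Q_j=n2^{s_0(J-j)}$. Round each entry of $b_j(m)$ toward zero to a multiple of $1/Q_j$. The rounding error has maximum norm at most $1/Q_j$ and $\ell_1$ norm at most one. Its squared Euclidean norm is therefore at most $\min\{N_j/Q_j^2,1/Q_j\}$. Two measures with the same rounded vectors satisfy
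$$\|m-m'\|^2\le\frac{C2^{-2s_0J}}{n}\Big(\sum_{j\le J}2^{-k(J-j)}+\sum_{j>J}2^{-s_0(j-J)}\Big)\le Cn^{-2\beta}.$$

We now count rounded vectors. At level $j$ they correspond to integer vectors $z$ with $\|z\|_1\le Q_j$. For any $\lambda>0$, summing $e^{\lambda(Q_j-\|z\|_1)}$ over all integer vectors bounds the logarithm of their number by
$$\lambda Q_j+N_j\log\big(1+2/(e^\lambda-1)\big).$$

- For $j\le J$, take $\lambda=N_j/Q_j$. The bound is at most $N_j+N_j\log(1+2Q_j/N_j)\le Cn2^{-k(J-j)}(1+J-j)$.
- For $j>J$, take $e^\lambda=1+N_j/Q_j$. The bound is at most $Q_j\log(1+N_j/Q_j)+2Q_j\le Cn2^{-s_0(j-J)}(1+j-J)$.

These bounds sum to at most $Cn$. Thus $\log N(\mathcal P_\mu,Cn^{-\beta})\le Cn$. For $r$ below the diameter of $\mathcal P_\mu$, take the least $J$ with $Cn^{-\beta}\le r$. For larger $r$ the covering number is one. ∎

## C Proof of Theorem 1(a)

Lemmas 3 and 4 use the notation of Algorithm 1 with $n\ge1$. The normalizing constant of $\pi$ is a Wills functional. Mourtada (2023) develops bounds for it through covering numbers and local Gaussian widths, and Lemma 3 is a bound of that kind.

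**Lemma 3.** *There is a constant $C_0>0$ such that*
$$W:=(2\pi\omega^2)^{-\dim E/2}\int_Ee^{-\operatorname{dist}(z,P)^2/2\omega^2}dz\le e^{C_0n}.$$

*Proof.* Let $r=n^{-\beta}=\omega\sqrt n$. By Lemma 2, $P$ is a union of at most $e^{Cn}$ sets $S$ of diameter at most $r$. Then $W$ is at most the sum of the same expressions with $S$ in place of $P$.

Fix $S$ and $z_0\in S$. Substitute $z=z_0+\omega Z$, expand the square, and drop a nonpositive term from the exponent. This bounds the contribution of $S$ by $\mathbb Ee^{f(Z)}$, where
$$f(Z)=\omega^{-1}\sup_{z'\in S}\langle Z,z'-z_0\rangle.$$
The function $f$ is $\sqrt n$-Lipschitz. Since $\beta>1/2$, Dudley's bound and Lemma 2 give
$$\mathbb Ef(Z)\le C\omega^{-1}\int_0^rv^{-1/(2\beta)}dv\le C\omega^{-1}r\sqrt n=Cn .$$
By Theorem 7 each contribution is at most $e^{Cn}$. ∎

**Lemma 4.** *Let $B$ be an integer larger than $2.5C_0$. For arbitrary responses $g_t\in\mathcal K$, the weights in step 4 satisfy*
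$$\sum_t\lambda_t\langle a_t,y_t-z\rangle\le3\omega^2\qquad\text{for all }z\in\mathcal K.\tag{1}$$

*Proof.* The density of $\pi$ is log-concave because $P$ is convex. By Theorem 5 each $S_t$ has positive mass, so the centroids exist. By the minimax theorem, it suffices to rule out a point $z\in\mathcal K$ with $\langle a_t,y_t-z\rangle>3\omega^2$ for every $t$.

Suppose such a $z$ exists. Put $b_t=\zeta_t-m_t$, so that $u_t=a_t+b_t$. Then
$$\langle u_t,\zeta_t-z\rangle=\|u_t\|^2+\langle a_t,y_t-z\rangle+\langle b_t,m_t-z\rangle-\langle a_t,b_t\rangle .$$
The projection property gives $\langle b_t,m_t-z\rangle\ge0$, and $\langle a_t,b_t\rangle\le\|u_t\|^2/4$. Therefore
$$\langle u_t,\zeta_t-z\rangle>\tfrac34\|u_t\|^2+3\omega^2\ge3\omega\|u_t\|.$$
Choose $z_0\in P$ with $\|z-z_0\|\le\omega$, and let $v_t$ be the orthogonal projection of $u_t$ onto $E$. Since $\zeta_t-z_0\in E$,
$$\langle v_t,\zeta_t-z_0\rangle>2\omega\|v_t\|.\tag{2}$$

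In particular $v_t\ne0$. Every step thus cuts by a hyperplane through the centroid, and Theorem 5 gives $\pi(S_{Bn})\le(1-1/e)^{Bn}$.

On the other hand, (2) shows that $S_{Bn}$ contains
$$z_0+\{w\in E:|\langle v_t,w\rangle|\le2\omega\|v_t\|\text{ for all }t\}.$$
As $z_0\in P$, the density of $\pi$ is at least $W^{-1}$ times the density of $z_0+\omega Z$. A standard normal variable lies in $[-2,2]$ with probability above $0.95$, so Theorem 6 gives $\pi(S_{Bn})\ge W^{-1}0.95^{Bn}$.

Since $0.95/(1-1/e)>e^{0.4}$, the two bounds imply $0.4Bn\le\log W\le C_0n$. This contradicts the choice of $B$. ∎

*Proof of Theorem 1(a).* If $n=0$, then $\tau<B+1$. The residual is at most $\rho^T\operatorname{diam}\mathcal P_\mu$, which suffices. Assume $n\ge1$.

For $m\in\mathcal K$, write $a(m)=(m-G(m))/2$ and $y(m)=(m+G(m))/2\in\mathcal K$. This is Minty's change of variables, and
$$4\langle a(m)-a(m'),y(m)-y(m')\rangle=\|m-m'\|^2-\|G(m)-G(m')\|^2\ge0.\tag{3}$$
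Hence $\langle a(m),y_t-y(m)\rangle\le\langle a_t,y_t-y(m)\rangle$. Averaging and applying (1) at $z=y(m)$ gives
$$\langle a(m),w_0-y(m)\rangle\le3\omega^2\qquad\text{for all }m\in\mathcal K.\tag{4}$$

We next use the standard potential for Halpern iteration (Diakonikolas, 2020; Park & Ryu, 2022). For $0\le j\le n$, let
$$A_j=a(w_j),\qquad Y_j=y(w_j)-w_0,\qquad V_j=(j+1)^2\|A_j\|^2+(j+1)\langle A_j,Y_j\rangle .$$
Since $Y_0=-A_0$, we have $V_0=0$. Step 5 reads $(j+1)(Y_j+A_j)=j(Y_{j-1}-A_{j-1})$. It can be rewritten in two ways:
$$j(Y_j-Y_{j-1})=-Y_j-(j+1)A_j-jA_{j-1},$$
$$(j+1)(Y_j-Y_{j-1})=-Y_{j-1}-(j+1)A_j-jA_{j-1}.$$
Pair the first with $(j+1)A_j$, pair the second with $jA_{j-1}$, and subtract. By (3),
$$V_{j-1}-V_j=j(j+1)\langle A_j-A_{j-1},Y_j-Y_{j-1}\rangle\ge0.$$
Thus $V_n\le0$. Together with (4), this gives $(n+1)\|A_n\|^2\le-\langle A_n,Y_n\rangle\le3\omega^2$. The residual of $w_n$ is therefore
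$$2\|A_n\|\le\sqrt{12}\,n^{-1-\beta}.$$

Each of the $T-(B+1)n$ iterations in step 6 multiplies the residual by at most $\rho$. Since $n\ge1$, we have $\tau\ge2$ and so $\rho\ge1/2$. For $1/2\le\rho<1$ one has $\rho^{-1/(1-\rho)}\le4$. Consequently,
$$\rho^{T-(B+1)n}\le4\rho^T,\qquad n\ge\frac{\tau}{2(B+1)}.\tag{5}$$
This proves the claim. ∎

The proof used only that $G$ is a $\rho$-Lipschitz self-map of $\mathcal K$.

## D Proofs of Theorems 2(a) and 3

Theorem 2(a) is the case $\sigma=0$ of Theorem 3. Work on the event of Assumption 2 and put $r_0=\sigma/(\alpha-\varepsilon)$. By Lemma 1, the response $g$ to any deployment $m$ satisfies
$$\|g-m^{PS}\|\le\rho\|m-m^{PS}\|+(1-\rho)r_0.\tag{6}$$
Let $U(R)$ be the closed ball of radius $r_0+R$ around $m^{PS}$. By (6), responses to deployments in $U(R)$ lie in $U(\rho R)$. If $n=0$, the output lies in $U(\rho^T\operatorname{diam}\mathcal P_\mu)$, which suffices because $\tau<B+1$.

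For $n\ge1$, put
$$X=\sum_t\lambda_t\|m_t-m^{PS}\|^2,\qquad Y=\sum_t\lambda_t\|g_t-m^{PS}\|^2.$$
We have $4\langle a_t,y_t-z\rangle=\|m_t-z\|^2-\|g_t-z\|^2$, so Lemma 4 gives $X-Y\le12\omega^2$. Squaring (6) and using convexity gives $Y\le\rho X+(1-\rho)r_0^2$. Hence
$$X,Y\le r_0^2+R^2,\qquad\text{where }R=\sqrt{12}\,\omega/\sqrt{1-\rho}.$$

By convexity, $\|w_0-m^{PS}\|^2\le(X+Y)/2$, so $w_0\in U(R)$. Step 5 stays in the convex set $U(R)$, and step 6 ends in $U(\rho^{T-(B+1)n}R)$. Now apply (5). The minimum with one in $\Delta_T$ is valid because $\mathcal P_\mu$ is bounded. ∎

## E Proofs of Theorems 1(b) and 2(b)

### E.1 Construction of Games and Perturbations

**Lemma 5.** *Let $\Phi:\mathcal P_\mu\to\mathbb H$ be $\rho$-Lipschitz. There is a game satisfying Assumption 1 with $\mathcal K=\mathcal M=\mathcal P_\mu$ in which $G(\bar m)$ is the projection of $\Phi(\bar m)$ onto $\mathcal P_\mu$. Its loss does not depend on $\Phi$, and deploying $\bar m$ reveals only $\Phi(\bar m)$.*

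*Proof.* Let $J:\mathbb H\to H^s(\Omega)$ be the Riesz isometry. Let $\mathcal D_\theta(\bar m)$ be the point mass at the curve $\alpha(J\Phi(\bar m))(\theta,\cdot)$, and set
$$\ell(x,Z,\theta,m)=\alpha(Jm)(\theta,x)-Z(x).$$
Then $\mathcal L(\bar m,m)=\alpha J(m-\Phi(\bar m))$, which gives both inequalities of Assumption 1. The equilibrium condition is $\langle g-\Phi(\bar m),m-g\rangle\ge0$ for all $m\in\mathcal P_\mu$, and this characterizes the projection. ∎

Let $m_0=\mu\otimes\mathrm{Unif}(\mathcal X)$ and $\mathcal C=\{\nu\in\mathbb H:m_0\pm\nu\in\mathcal P_\mu\}$. The set $\mathcal C$ is symmetric and convex.

**Lemma 6.** *There is $c_0>0$ such that, for each integer $n\ge1$, some linear map $\Psi_n:\mathbb R^n\to\mathbb H$ satisfies*
$$\Psi_nb\in\|b\|_\infty\,\mathcal C,\qquad\|\Psi_nb\|\ge c_0n^{-\beta-1/2}\|b\|_2\qquad\text{for all }b\in\mathbb R^n.$$

*Proof.* Fix smooth functions $\phi$ on $\mathbb R^{d_\Theta}$ and $\chi$ on $\mathbb R^{d_\mathcal X}$, bounded by one in absolute value and supported in the balls of radius two. Require $\phi=1$ on the unit ball, $\int\chi=0$ and $\chi\not\equiv0$.

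Take $h=cn^{-1/k}$ with $c$ small. Pair the points of Definition 3 with the points of a $5h$-grid whose $2h$-balls lie in $\mathcal X$. This gives at least $n$ pairs, and we keep $n$ of them, denoted $(\theta_i,x_i)$. Define
$$f_b(\theta,x)=\sum_{i=1}^nb_i\,\phi\Big(\frac{\theta-\theta_i}h\Big)\chi\Big(\frac{x-x_i}h\Big),\qquad\Psi_nb=f_b\,m_0 .$$
The summands have disjoint supports and integrate to zero in $x$. This proves the first claim.

We also have $\int f_b^2\,dm_0\ge ch^k\|b\|_2^2$ and $\|f_b\|_{H^s}\le Ch^{d/2-s}\|b\|_2$. The latter follows by scaling for integer orders and by interpolation for other orders. Testing $\Psi_nb$ against $f_b$ gives $\|\Psi_nb\|\ge ch^{k+s-d/2}\|b\|_2$. Finally, $k+s-d/2=k(\beta+1/2)$. ∎

### E.2 Proof of Theorem 2(b)

We use a shift operator whose directions are revealed one at a time, as in the resisting oracle of Park & Ryu (2022). The added difficulty is that the fixed point must be a probability measure. We ensure this by freezing large coordinates, a device from discrepancy theory (Lovett & Meka, 2015).

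Write the deployments as $m_0+\xi_t$. Let $e=\Psi_1(1)/\|\Psi_1(1)\|$, so that $c_0e\in\mathcal C$. Set
$$\omega_t=c_1\tau^{-\beta-1/2}\rho^{t-1},\qquad n_j=5\cdot2^j,\qquad L_j=c_0^{-1}n_j^{\beta+1/2}\,\omega_{2^j},$$
where the constant $c_1$ is chosen below.

**Choosing directions.** Let $2^j\le t<2^{j+1}$, and put $\Sigma_t=\sum_{2^j\le i<t}\omega_ib_i\in\mathbb R^{n_j}$. After seeing $\xi_t$, choose $b_t\in\mathbb R^{n_j}$ such that $v_t=\Psi_{n_j}b_t$ is a unit vector and:

1. $v_t$ is orthogonal to $e,\xi_1,\dots,\xi_t,v_1,\dots,v_{t-1}$;
2. $b_t$ is orthogonal to $\Sigma_t$ in $\mathbb R^{n_j}$;
3. $b_t$ vanishes on each coordinate where $\Sigma_t$ exceeds $L_j$ in absolute value.

This is possible by induction. Lemma 6 gives $\|\omega_ib_i\|_2\le L_j$ within the block, so condition 2 gives $\|\Sigma_t\|_2^2\le(t-2^j)L_j^2$. Condition 3 therefore concerns at most $2^j-1$ coordinates. In total there are at most $2t+2^j<n_j$ homogeneous linear equations. A nonzero solution exists, and it can be normalized because $\Psi_{n_j}$ is injective.

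**Feasibility.** By condition 3, the sum of $\omega_ib_i$ over block $j$ has maximum norm at most $2L_j$. Hence $w=\sum_{t\le T}\omega_tv_t$ lies in $(\sum_{2^j\le T}2L_j)\,\mathcal C$. Moreover,
$$\sum_{2^j\le T}2L_j\le Cc_1\sum_{2^j\le T}(2^j/\tau)^{\beta+1/2}\rho^{2^j-1}\le Cc_1 .$$
Indeed, the terms with $2^j\le\tau$ are bounded by a geometric series. Other terms occur only if $\tau=1/(1-\rho)$, and then $\rho^{2^j-1}\le\exp(1-2^j/\tau)$.

Choose $c_1$ so that $w\in\frac12\mathcal C$, and put
$$R=\min\Big\{\frac{c_0}2,\frac{\rho\,\omega_T}{\sqrt{1-\rho^2}}\Big\},\qquad z_\pm=w\pm Re .$$
Then $m_0+z_\pm\in\mathcal P_\mu$ and $R\ge c\Delta_T$.

**Answers.** The affine map
$$\Phi_0(\xi)=\omega_1v_1+\rho\sum_{i<T}\langle\xi,v_i\rangle v_{i+1}+\rho^2\langle\xi,e\rangle e$$
is $\rho$-Lipschitz. Answer deployment $t$ with the data that Lemma 5 assigns to $m_0+\Phi_0(\xi_t)$. Since $v_i\perp\xi_t$ for $i\ge t$, this answer involves only directions already chosen.

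**Two consistent games.** Fix $\xi=\xi_t$, and write $\xi_e=\langle\xi,e\rangle$ and $Q=\sum_{i<T}(\langle\xi,v_i\rangle-\omega_i)^2$. Using $\langle\xi,v_T\rangle=0$,
$$\|\Phi_0(\xi)-z_\pm\|^2=\rho^2Q+(\rho^2\xi_e\mp R)^2,\qquad\|\xi-z_\pm\|^2\ge Q+\omega_T^2+(\xi_e\mp R)^2 .$$
It follows that
$$\rho^2\|\xi-z_\pm\|^2-\|\Phi_0(\xi)-z_\pm\|^2\ge\rho^2\omega_T^2-(1-\rho^2)R^2+\rho^2(1-\rho^2)\xi_e^2\ge0 .$$

For each sign, the assignment $\xi_t\mapsto\Phi_0(\xi_t)$, $z_\pm\mapsto z_\pm$ is therefore $\rho$-Lipschitz. Extend it to a map $\Phi_\pm$ by Theorem 9, and apply Lemma 5 to $m\mapsto m_0+\Phi_\pm(m-m_0)$.

The two games give the algorithm identical observations. Their stable equilibria $m_0+z_\pm$ are $2R$ apart, so the output is at distance at least $R$ from one of them. ∎

### E.3 Proof of Theorem 1(b)

Let $\rho'=\min\{\rho,1-1/(2T)\}$. Replacing $\rho$ by $\rho'$ leaves $\tau$ unchanged. Also $1-\rho'\ge1/(2\tau)$ and $(\rho')^T\ge\rho^T/2$.

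A game admissible for $\rho'$ is admissible for $\rho$, and it satisfies $\|G(m)-m\|\ge(1-\rho')\|m-m^{PS}\|$. Theorem 2(b), applied with $\rho'$, thus forces a residual of at least
$$c\min\Big\{1-\rho',\ (\rho')^T\tau^{-1/2-\beta}\sqrt{1-\rho'}\Big\}\ge c\rho^T\tau^{-1-\beta}.\qquad∎$$

## F Proof of Theorem 4

Theorem 1 settles $\rho=1$. It also gives $T^*\ge c\delta^{-1/(1+\beta)}$ for all $\rho\ge1$. Assume now that $\rho>1$.

### F.1 Upper Bound

Pulling an expansive map toward a base point is the idea behind the mildly expansive guarantee of Diakonikolas (2025). We try every base point in a net. Put
$$\lambda=1-\rho^{-2},\qquad R=\frac{\delta}{6(\rho^2-1)},\qquad\delta'=\frac{\delta}{6\rho^2}.$$
By Lemma 2, $\mathcal K$ contains an $R$-net of size at most $e^{Cu}$. For each net point $z$, the map $G_z=\lambda z+\rho^{-2}G$ is a $(1/\rho)$-Lipschitz self-map of $\mathcal K$. Evaluating it costs one deployment.

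Run Algorithm 1 on $G_z$ with Lipschitz parameter one. By Appendix C, $C\delta^{-1/(1+\beta)}$ deployments give $w_z$ with $\|G_z(w_z)-w_z\|\le\delta'$. Deploy every $w_z$ and return the one with the smallest residual for $G$.

Let $z$ be a net point within $R$ of a stable equilibrium $m^{PS}$. Then
$$\|w_z-m^{PS}\|\le\delta'+\rho^{-1}\|w_z-m^{PS}\|+\lambda R.$$
Since $\lambda\le2(1-\rho^{-1})$, this gives $\lambda\|w_z-m^{PS}\|\le2(\delta'+\lambda R)$. Finally,
$$\rho^{-2}(G(w_z)-w_z)=G_z(w_z)-w_z-\lambda(z-w_z),$$
so $\|G(w_z)-w_z\|\le3\rho^2(\delta'+\lambda R)=\delta$. ∎

### F.2 Lower Bound

We adapt the hidden-path construction of Hirsch et al. (1989) to $\mathcal P_\mu$, and then damp the map as Anagnostides et al. (2026) do. Let $n$ be a large integer and $r=c_0n^{-\beta}$.

**Step 1: a local packing.** By Hoeffding's inequality, a maximal subset of $\{\pm1\}^n$ with pairwise Hamming distance at least $n/4$ has at least $e^{n/8}$ elements. By Lemma 6, the corresponding points $m_0+\Psi_nb\in\mathcal P_\mu$ are $r$-separated.

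By Lemma 2, $N(\mathcal P_\mu,\Lambda r)\le e^{n/16}$ for a constant $\Lambda\ge1$. Hence some $Y\subset\mathcal P_\mu$ has $|Y|\ge e^{n/16}$ and pairwise distances in $[r,\Lambda r]$. In Steps 2–5 we measure distances in units of $r$.

**Step 2: general position.** Choose $p_0,p_1,\dots,p_N\in Y$ greedily, each at distance at least $1/4$ from the affine hull of every set of at most three earlier points.

The points of $Y$ within $1/4$ of one such hull project to a $1/2$-separated set of diameter at most $\Lambda$ in dimension at most two. There are thus at most $(4\Lambda+1)^2$ of them. Since $j$ points determine at most $j^3$ hulls, the process reaches $N\ge ce^{n/48}$.

Put $\kappa=1/(12(1+4\Lambda)^2)$. We claim that
$$\Big\|\sum_ib_ip_i\Big\|\ge\kappa\max_i|b_i|\quad\text{if }\sum_ib_i=0\text{ and at most four }b_i\text{ are nonzero.}\tag{7}$$
Let $\nu$ be the left side. By the greedy rule, the nonzero coefficient of largest index has absolute value at most $4\nu$. Moving that coefficient to the point of smallest index removes one term and leaves a norm of at most $(1+4\Lambda)\nu$. Repeating this bounds every coefficient except the first by $4(1+4\Lambda)^2\nu$. The first is minus the sum of the others, which proves (7).

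Order $p_1,\dots,p_N$ uniformly at random and place $p_0$ before them. Let $\gamma:[0,N]\to\mathcal P_\mu$ be the piecewise linear path that visits the points in this order at integer times. Extend it constantly to $\mathbb R$. It is $\Lambda$-Lipschitz, and
$$\|\gamma(t)-\gamma(t')\|\ge\tfrac\kappa2\min\{|t-t'|,1\}\qquad(t,t'\in[0,N]),\tag{8}$$
$$\operatorname{dist}\big(\gamma(t),[p_0,\gamma(t-1)]\big)\ge\tfrac\kappa3\qquad(t\in[1,N]).\tag{9}$$

Both follow from (7) by comparing vertex weights. For (8), some weight differs by at least $|t-t'|/2$ on equal or adjacent edges, and by at least $1/2$ otherwise. For (9), write $t=i+v$ with $i$ an integer and $0\le v<1$. The weights of $\gamma(i+1)$ and $\gamma(i)$ differ by $v$ and by at least $1-2v$, and one of these is at least $1/3$.

**Step 3: a Lipschitz map.** Put $\eta=\kappa^2/(200\Lambda)$. Let $h(m)$ be the distance from $m$ to the path, and let $U=\{m:h(m)\le3\eta\}$. For $m\in U$, define
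$$\varphi(m,t)=(4\eta-\|m-\gamma(t)\|)_+,\qquad t(m)=\frac{\int_0^Nt\,\varphi(m,t)\,dt}{\int_0^N\varphi(m,t)\,dt}.$$
The denominator is at least $\eta^2/(4\Lambda)$, because $\varphi\ge\eta/2$ on an interval of length $\eta/(2\Lambda)$.

Let $m,m'\in U$ with $\|m-m'\|\le\eta$. All path points with positive weight for $m$ or $m'$ lie within $10\eta$ of each other. By (8), their parameters lie in an interval $I$ of length at most $20\eta/\kappa$. Therefore
$$|t(m')-t(m)|\int\varphi(m',t)\,dt=\Big|\int_I(t-t(m))\big(\varphi(m',t)-\varphi(m,t)\big)dt\Big|\le|I|^2\|m-m'\|.\tag{10}$$
The interval $I$ also contains the parameter of a path point nearest to $m$, so
$$\|m-\gamma(t(m))\|\le3\eta+20\Lambda\eta/\kappa\le\kappa/6.\tag{11}$$

Let $\varsigma(h)$ equal $1$ for $h\le\eta$ and $-1$ for $h\ge2\eta$. Let $\vartheta(h)$ equal $1$ for $h\le2\eta$ and $0$ for $h\ge3\eta$. Interpolate both linearly. Define $F(m)=p_0$ outside $U$, and on $U$ define
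$$F(m)=p_0+\vartheta(h(m))\Big(\gamma\big(t(m)+\varsigma(h(m))\big)-p_0\Big).$$

This map takes values in $\mathcal P_\mu$. It is Lipschitz with a constant $L$ depending only on $\Lambda$, as three cases show:

- For pairs at distance at least $\eta$, the range of $F$ has diameter at most $\Lambda$.
- For closer pairs inside $U$, apply (10).
- For $m\in U$ and $m'\notin U$, we have $\vartheta(h(m))\le\|m-m'\|/\eta$.

Enlarge $L$ so that $L\ge\bar\rho$.

**Step 4: small residuals occur only at the end of the path.** We claim that $\|F(m)-m\|\ge\eta$ unless $m\in U$ and $t(m)>N-1$.

- If $h(m)\le\eta$ and $t(m)\le N-1$, then $F(m)=\gamma(t(m)+1)$. By (8) and (11), the residual is at least $\kappa/3$.
- If $2\eta\le h(m)\le3\eta$ and $t(m)\ge1$, then $F(m)\in[p_0,\gamma(t(m)-1)]$. By (9) and (11), the residual is at least $\kappa/6$.
- In every remaining case covered by the claim, $F(m)$ lies on the path and $h(m)\ge\eta$.

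**Step 5: evaluations are local.** If $m$ is farther than $3\eta$ from every segment $[p_i,p_j]$, then $F(m)=p_0$ for every ordering. Otherwise choose, independently of the ordering, a point $z$ on such a segment with $\|m-z\|\le3\eta$. Let $v(m)$ be an endpoint with weight at least $1/2$ in $z$, and let $l$ be its position in the ordering.

If $t\in[0,N]$ and $\|m-\gamma(t)\|\le4\eta$, then $\|z-\gamma(t)\|\le7\eta<\kappa/2$. By (7), $v(m)$ has positive weight in $\gamma(t)$, so $|t-l|<1$. Thus $F(m)$ is determined by the two predecessors and two successors of $v(m)$, including whether they exist. If $\|F(m)-m\|<\eta$, then Step 4 gives $l\ge N-1$, and one of these four queries returns "no successor".

Count the output as one more evaluation. A successful algorithm with $T$ evaluations then receives the answer "no successor" within $Q=4(T+1)$ predecessor or successor queries.

Until that answer occurs, the revealed links split the vertices into chains. At least $N-Q$ chains do not contain $p_0$, and their order is conditionally uniform. For $Q<N$, each query therefore finds the end with probability at most $1/(N-Q)$. Success with probability at least $1/2$ requires $Q\ge N/3$, even for a randomized algorithm.

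**Step 6: damping.** Return to the original units. Let $\lambda=(\rho-1)/L\le1$ and $\Phi=(1-\lambda)\,\mathrm{id}+\lambda F$. This is a $\rho$-Lipschitz self-map of $\mathcal P_\mu$, so Lemma 5 gives a game with $G=\Phi$. A deployment reveals one value of $F$, and the residual equals $\lambda\|F(m)-m\|$.

Take $n=\lfloor cu\rfloor$, with $c$ small enough that $\lambda\eta\,c_0n^{-\beta}>\delta$. If $u$ exceeds a sufficiently large constant, Steps 4 and 5 give $T\ge N/12-1\ge ce^{cu}$. For smaller $u$, the same bound follows from $T\ge1$ after decreasing $c$. Together with the polynomial lower bound, this proves Theorem 4. ∎
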